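# Reversing an unknown $n$-qubit unitary exactly takes $\Theta(n)$ qubits of memory

Claude

*Autonomous unpublished manuscript*

## Abstract

An unknown $d$-dimensional unitary can be reversed deterministically and exactly by calling it forward, and the optimal number of calls is now known. The existing general circuits, however, use $O(d\log d)$ to $\Theta(d^2)$ ancilla qubits, which is exponential in the number $n=\log_2 d$ of qubits being reversed. We determine the memory this task requires, up to a constant factor. A quantum comb with $4n+3$ reusable memory qubits reverses every $n$-qubit unitary deterministically and exactly. Conversely, for $n\ge5$, no comb with fewer than $n/4$ memory qubits does so, however many calls it makes. With $O(n)$ memory qubits the expected number of calls can be made polynomial in $d$. If qubits cannot be reset, $O(n)$ ancillas and polynomially many calls still give exact inversion with a heralded failure probability that is inverse polynomial in $d$. The upper bound extends to transposition, complex conjugation and every unitary transformation with a small algebraic branching program.

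## I. Introduction

A quantum comb is a circuit with open slots that turns the operations inserted into it into a new operation [1]. A central task for combs is to turn an unknown unitary $U$ into $U^{-1}$. Quintino et al. [2] did this exactly with some probability of failure, and Yoshida, Soeda and Murao [3] removed the failure for qubits, using four calls and six ancilla qubits.

Mo et al. [4] treated the ancilla system as a resource in its own right. They pointed out that the usual semidefinite programs cannot constrain its size, and by training parameterized combs they lowered the count from six qubits to three. Their work raises a general question: how does the memory needed for inversion grow with the system?

Later progress has mainly concerned calls. Chen et al. [5] obtained exact inversion in every dimension $d$ with $O(d^2)$ calls, and Odake et al. [6] proved that $d^2$ are necessary. The optimum for $d\ge3$ is $d^2+1$ [7, 8]. These circuits are very wide, as Table I shows. The narrower ones obtain the complex conjugate of $U$ from an antisymmetric state of $d-1$ qudits [9]. Compression does not remove this cost, since halfway through that step the possible states span at least $\binom d{\lfloor d/2\rfloor}$ dimensions. Small ancilla systems were known to suffice for structured unitaries [10] and for approximate refocusing [11]. For exact inversion of an arbitrary unitary, we know of no earlier protocol with memory polynomial in $\log d$, and of no lower bound that grows with $d$.

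Here we show that the answer is $\Theta(\log d)$ qubits. The protocol replaces antisymmetrization by the classical Faddeev–LeVerrier recursion, which fits in two qudits but is not unitary. We realize its nonunitary steps through *failed attempts* to prepare the state that the recursion is meant to produce. Either an attempt succeeds, or the failures carry the recursion to its end. The lower bound comes from inserting singular matrices into the slots.

**Table I.** Exact inversion of an arbitrary $d$-dimensional unitary. Rows marked † discard and reuse qubits during the protocol.

| Result | Success probability | Calls | Ancilla qubits |
|---|---|---|---|
| Ref. [2] | constant | $O(d^3)$ | $O(d\log d)$ |
| Ref. [5] | 1 | $O(d^2)$ | $O(d\log d)$ |
| Ref. [8] | 1 | $d^2+1$ | $\Theta(d^2)$ |
| Theorem 1 † | 1 | $2^{O(d)}$ | $\lceil4\log_2d\rceil+3$ |
| Theorem 3 | $1-\varepsilon$ | $\mathrm{poly}(d/\varepsilon)$ | $O(\log(d/\varepsilon))$ |
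| Corollary 4 † | 1 | $\mathrm{poly}(d)$ expected | $O(\log d)$ |
| Theorem 2 (lower bound) | 1 | any number | $\ge\frac14\log_2d$ |

## II. Results

### A. The memory of a quantum comb

An $m$-slot comb with *memory dimension* $k$ is a sequence of channels $\mathcal V_0,\dots,\mathcal V_m$, called teeth. The first maps $\mathbb C^d$ to $\mathbb C^d\otimes\mathbb C^k$, the last maps back to $\mathbb C^d$, and the others act on $\mathbb C^d\otimes\mathbb C^k$. Between consecutive teeth, $U$ acts on the factor $\mathbb C^d$, which we call the *port*. Controlled calls are not supplied. The comb *inverts deterministically and exactly* if its output is $U^{-1}\rho U$ for every input $\rho$ and every $U\in\mathrm U(d)$.

This notion of memory follows Bisio et al. [12], except that we also count classical information passed between teeth. As usual, the teeth are known operations whose gate cost is not counted. They may discard and reset qubits. A Stinespring dilation of a tooth needs at most $\lceil2\log_2(dk)\rceil$ scratch qubits, which can be reused, so counting these as well changes only the constants below.

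We identify a matrix $A\in M_d$ with the two-qudit vector $(A\otimes I)|\Phi\rangle$, where $|\Phi\rangle=d^{-1/2}\sum_i|ii\rangle$. The inner product is then $\operatorname{Tr}(A^\dagger B)/d$, and a call on the first qudit maps $A$ to $UA$. We write $\operatorname{adj}Z$ for the adjugate of $Z$. For a unitary, $\operatorname{adj}U=\det(U)\,U^{-1}$ is the inverse up to a phase.

### B. Unitary inversion with logarithmic memory

#### 1. A deterministic and exact protocol

**Theorem 1 (Logarithmic-memory protocol).** *For every $d\ge2$, a comb with memory dimension at most $6d^4$ and $2^{O(d)}$ slots inverts deterministically and exactly. In particular, $4n+3$ memory qubits suffice for $n$-qubit unitaries.*

*Sketch of Proof.* The Faddeev–LeVerrier recursion is

$$
x_0=I,\qquad x_j=T_j(Ux_{j-1}),\qquad T_j(A)=\frac{\operatorname{Tr}A}{j}\,I-A\qquad(1\le j<d).\tag{1}
$$

It ends at $x_{d-1}=\operatorname{adj}U$. Each $T_j$ is invertible, so it is proportional to a unitary times a product of weak filters.

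We construct a process that outputs $\operatorname{adj}U$ with a small, tunable probability $\delta$. Its failure states do not depend on $\delta$, apart from a common factor $\sqrt{1-\delta}$. Let a second register coherently select between $\delta$ and $0$. Every failure then applies a known weak filter to that register. Running (1) in the second register with these filters yields $\operatorname{adj}U$ on every branch. A further $O(d^2\log d)$ calls turn this state into the action of $U^{-1}$ on the input. The details are in Supplementary Note 1.

The use of harmless failures is related to the success-or-draw protocols of Dong et al. [13]. There a failure restores the input. Here it also advances the computation, which forces termination.

#### 2. A matching lower bound

**Theorem 2 (Memory lower bound).** *Let $d\ge19$. Every comb that inverts deterministically and exactly has memory dimension $k\ge d^{1/4}$, whatever its number of slots.*

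*Sketch of Proof.* The purified comb is a polynomial in the matrix $Z$ placed in its slots. Exactness forces this polynomial to contain $\operatorname{adj}Z$ as a factor, so it vanishes whenever $\operatorname{rank}Z\le d-2$. Some tooth must therefore steer a nonzero vector from the image of $Z$ into its kernel. Using a theorem of Derksen and Makam [14], we show that a tooth with small memory cannot do this for a generic $Z$ of corank $k$. The details are in Supplementary Note 2.

Unitary circuits with ancillas, as in Refs. [3–5], are special combs, so the bound applies to them. It also holds when classical memory is free.

#### 3. Polynomially many calls

The attempts in Theorem 1 succeed with probability exponentially small in $d$. A second construction succeeds almost always and needs no resets.

**Theorem 3 (Heralded protocol with unitary teeth).** *For $d\ge2$ and $0<\varepsilon<1$, there is a unitary circuit with $O(\log(d/\varepsilon))$ ancilla qubits and $\mathrm{poly}(d/\varepsilon)$ calls, followed by one two-outcome measurement, with the following property. For every $U$ and every input, it reports success with probability at least $1-\varepsilon$, and it has then applied $U^{-1}$ exactly.*

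*Sketch of Proof.* Weak partial swaps with one twirled qudit give an approximate inverse $b$. It satisfies $(U\otimes I)b=I\otimes\eta+\text{error}$, with $\eta$ almost unitary. Averaging the error over its position in a long product gives it a block encoding with small normalization. The Cayley–Hamilton theorem then cancels it exactly, at a small cost in amplitude. The details are in Supplementary Note 3.

Trying this protocol first, with Theorem 1 as a fallback, gives the following.

**Corollary 4 (Expected polynomial cost).** *There is a deterministic and exact inversion protocol with $O(\log d)$ memory qubits that announces when it has finished. It always finishes within $2^{O(d)}$ calls, and for every $U$ its expected number of calls is $\mathrm{poly}(d)$.*

### C. Other applications

Exact inversion makes exact amplitude amplification available in small memory. This converts algebraic descriptions of a transformation into memory bounds.

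**Corollary 5 (General transformations).** *Let $F(Z)$ be a $d\times d$ matrix that is unitary whenever $Z$ is. Suppose that $F$ is a product of $\ell$ matrices, each with at most $s$ rows and columns, whose entries are linear forms in $Z$. Then $U\mapsto F(U)$ has a deterministic and exact comb with $O(\log(d\ell s))$ memory qubits. In particular, transposition needs $O(\log d)$ memory qubits and complex conjugation needs $\Theta(\log d)$.*

Both corollaries are proved in Supplementary Note 4.

## III. Discussion

The memory needed to reverse an unknown evolution exactly is proportional to the number of qubits that evolve. The exponential width of earlier circuits is therefore avoidable, while no fixed number of ancilla qubits works in all dimensions. The gain is asymptotic, and for a single qubit the circuit of Mo et al. [4] is smaller than ours.

Three questions remain. First, the optimal number of memory qubits lies between $n/4$ and $4n+3$, and we have not found the constant. Second, our deterministic protocols make $2^{O(d)}$ calls on their longest branch. We do not know whether logarithmic memory is compatible with a polynomial worst case. Third, the deterministic protocols reset qubits. Without resets, Theorem 2 still holds and Theorem 3 nearly attains it, but we have not reached success probability exactly one.

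## References

[1] G. Chiribella, G. M. D'Ariano and P. Perinotti, Phys. Rev. Lett. **101**, 060401 (2008).

[2] M. T. Quintino, Q. Dong, A. Shimbo, A. Soeda and M. Murao, Phys. Rev. Lett. **123**, 210502 (2019).

[3] S. Yoshida, A. Soeda and M. Murao, Phys. Rev. Lett. **131**, 120602 (2023).

[4] Y. Mo, L. Zhang, Y.-A. Chen, Y. Liu, T. Lin and X. Wang, npj Quantum Inf. **11**, 32 (2025), arXiv:2403.03761.

[5] Y.-A. Chen, Y. Mo, Y. Liu, L. Zhang and X. Wang, arXiv:2403.04704.

[6] T. Odake, S. Yoshida and M. Murao, Phys. Rev. Lett. **135**, 230603 (2025).

[7] D. Grinko, S. Akibue, M. Studziński, S. Yoshida, M. Murao and M. Ozols, arXiv:2612.49065.

[8] R. Chen, Z. Tang, L. Zhang, Y. Cao and X. Wang, arXiv:2612.44117.

[9] J. Miyazaki, A. Soeda and M. Murao, Phys. Rev. Research **1**, 013007 (2019).

[10] Y. Mo, T. Lin and X. Wang, arXiv:2506.20570.

[11] I. S. B. Sardharwalla, T. S. Cubitt, A. W. Harrow and N. Linden, arXiv:1602.07963.

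[12] A. Bisio, G. M. D'Ariano, P. Perinotti and M. Sedlák, arXiv:1112.3853.

[13] Q. Dong, M. T. Quintino, A. Soeda and M. Murao, Phys. Rev. Lett. **126**, 150504 (2021).

[14] H. Derksen and V. Makam, Adv. Math. **310**, 44 (2017).

[15] A. Belovs and D. Yolcu, arXiv:2301.02003.

[16] M. Bürgin and J. Draisma, Math. Z. **254**, 785 (2006).

[17] A. Gilyén, Y. Su, G. H. Low and N. Wiebe, arXiv:1806.01838.

[18] S. Lloyd, M. Mohseni and P. Rebentrost, Nat. Phys. **10**, 631 (2014).

[19] L. Viola and E. Knill, Phys. Rev. Lett. **94**, 060502 (2005).

[20] D. W. Berry, A. M. Childs, R. Cleve, R. Kothari and R. D. Somma, arXiv:1312.1414.

# Supplementary Information

## Supplementary Note 1: The deterministic protocol

**Gram kernels.—** We specify teeth through inner products, a standard method in query complexity [7, 15]. For vectors depending on a parameter $\omega$, put

$$
[a,b](\omega',\omega)=\langle a(\omega')|b(\omega)\rangle,\qquad[a]=[a,a].
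$$

Then $[a\oplus b]=[a]+[b]$. If $[a]=[b]$, the map $a(\omega)\mapsto b(\omega)$ defines an isometry between the two spans that is independent of $\omega$. It extends to a channel between the ambient spaces, and to an isometry if the target space is at least as large as the source.

**The recursion and its dual.—** Let $e_j(U)$ be the $j$-th elementary symmetric function of the eigenvalues of $U$. By Newton's identities, the vectors in (1) satisfy

$$
x_j=\sum_{i=0}^j(-1)^ie_{j-i}(U)\,U^i,\qquad\operatorname{Tr}(Ux_{j-1})=j\,e_j(U).\tag{S1}
$$

The Cayley–Hamilton theorem gives $x_{d-1}=\operatorname{adj}U$.

The map $T_j$ is Hermitian. It has eigenvalue $(d-j)/j$ on $I$ and eigenvalue $-1$ on traceless matrices. Define

$$
y_0=I,\qquad y_j=T_j^{-1}(Uy_{j-1})\quad(1\le j<d),\qquad x_d=Ux_{d-1},\qquad y_d=Uy_{d-1}.
$$

For $1\le j\le d$ we then have

$$
[Ux_{j-1},Uy_{j-1}]=[x_j,y_j].\tag{S2}
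$$

Taking equal arguments in (S2) shows that $\langle x_d(U)|y_d(U)\rangle=1$. Since $x_d=\det(U)I$, it follows that $\langle I|y_d(U)\rangle=\det U$. Hence

$$
[x_d,y_d]=[y_d,x_d]=[x_d].\tag{S3}
$$

Set $c_j=\max\{(d-j)/j,\ j/(d-j)\}$, so that $T_j^{\pm2}\ge c_j^{-2}$. Define weights $w_0=1/2$ and $w_j=w_{j-1}/c_j^2$. Since

$$
\prod_{j=1}^{d-1}c_j=\binom{d-1}{\lfloor(d-1)/2\rfloor}^2\le4^{d-1},
$$

every weight satisfies $w_j\ge8\cdot16^{-d}$.

**Lemma S1 (Success or filter).** *Let $\Pi$ be a projector on a register $R$, and let $0\le\delta\le16^{-d}$. There is a process that uses at most $d$ calls and a work register $\mathcal H=\mathbb C^2\otimes M_d$, and ends in one of two announced ways.*

1. *Success: it outputs the pure state $\operatorname{adj}U$.*
2. *Failure: it applies $I-\Pi+\sqrt{1-\delta}\,\Pi$ to $R$, up to a scalar, and leaves $\mathcal H$ uncorrelated with $R$.*

*Proof.* We first describe the process without $R$. For $0\le j<d$, let

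$$
\Gamma_j=\begin{pmatrix}(1-\delta)w_j&\delta/2\\ \delta/2&(1-\delta)w_j\end{pmatrix},\qquad
v_j=(\Gamma_j^{1/2}\otimes I)(x_j\oplus y_j).
$$

Each $\Gamma_j$ is positive because $w_j\ge8\delta$, and

$$
[v_j]=(1-\delta)w_j\big([x_j]+[y_j]\big)+\tfrac\delta2\big([x_j,y_j]+[y_j,x_j]\big).
$$

In particular, $v_0$ is a unit vector independent of $U$, and the process starts by preparing it. For $1\le j<d$, put

$$
f_j=(w_{j-1}T_j^{-2}-w_j)^{1/2}x_j\ \oplus\ (w_{j-1}T_j^{2}-w_j)^{1/2}y_j .
$$

The relations $Ux_{j-1}=T_j^{-1}x_j$ and $Uy_{j-1}=T_jy_j$, together with (S2), give

$$
[Uv_{j-1}]=[v_j]+(1-\delta)[f_j].\tag{S4}
$$

Define $v'$ like $v_{d-1}$, but with the matrix $\Gamma_{d-1}-\operatorname{diag}(\delta,0)$, which is still positive. Put $f_d=\sqrt{w_{d-1}}\,(x_d\oplus y_d)$. The definition of $v'$ and (S3) give, respectively,

$$
[v_{d-1}]=[v']+\delta[x_{d-1}],\qquad[Uv']=(1-\delta)[f_d].\tag{S5}
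$$

By (S4) and (S5), there are isometries from $\mathcal H$ to $\mathcal H\oplus\mathcal H\oplus M_d$ that act after the successive calls as

$$
\begin{aligned}
Uv_{j-1}&\mapsto v_j\oplus\sqrt{1-\delta}\,f_j\oplus0&&(j\le d-2),\\
Uv_{d-2}&\mapsto v'\oplus\sqrt{1-\delta}\,f_{d-1}\oplus\sqrt\delta\operatorname{adj}U,\\
Uv'&\mapsto0\oplus\sqrt{1-\delta}\,f_d\oplus0 .
\end{aligned}
$$

After each isometry, measure which summand is occupied. The three outcomes mean continue, failure and success.

Now control the preparation and the isometries on $R$, using the parameter $\delta$ on the range of $\Pi$ and the parameter $0$ on its complement. The calls themselves are not controlled. Suppose $R$ starts in $\xi$. The vectors $f_j$ do not depend on $\delta$, so failure at step $j$ leaves

$$
\big(I-\Pi+\sqrt{1-\delta}\,\Pi\big)\xi\otimes f_j .
$$

Success leaves $\sqrt\delta\,\Pi\xi\otimes\operatorname{adj}U$. ∎

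**Lemma S2 (Preparation).** *The state $\operatorname{adj}U$ can be prepared with certainty using $2^{O(d)}$ calls and registers of total dimension $6d^4$, including the port.*

*Proof.* Each $T_j$ is a positive multiple of a unitary times $I-\Pi_j+c_j^{-1}\Pi_j$, where $\Pi_j$ projects onto one of its two eigenspaces. If $c_j>1$, set

$$
r_j=\lceil2\cdot16^d\ln c_j\rceil,\qquad\delta_j=1-c_j^{-2/r_j}\le16^{-d}.
$$

Then $r_j$ failures of Lemma S1 with parameters $(\Pi_j,\delta_j)$ apply exactly this filter, up to a scalar. If $c_j=1$, set $r_j=0$.

Start a register $R=M_d$ in the state $x_0$. For $j=1,\dots,d-1$, call $U$ on $R$, run Lemma S1 $r_j$ times, and apply the unitary part of $T_j$. Reset the work register after each run. If a run succeeds, move its output into $R$ and leave it there. If no run succeeds, $R$ ends in $x_{d-1}=\operatorname{adj}U$.

To obtain a fixed sequence of teeth, give each run $d$ slots and keep a classical flag with three values: running, waiting for the next run, and finished. Unneeded calls act on a reset qudit of the work register. The total dimension is $d^2\cdot2d^2\cdot3$. The number of calls is $d-1+d\sum_jr_j=2^{O(d)}$. ∎

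Gate teleportation would apply this state to the input with probability $1/d^2$ [2]. The next lemma does so with certainty.

**Lemma S3 (Application).** *Let $z=U^{-1}\otimes\psi\in M_d\otimes\mathbb C^d$ and $\chi=U^{-1}\psi$. A comb with $O(d^2\log d)$ slots and memory dimension $d^4+2d^2$ maps $z$ to $\chi$ for all $U$ and $\psi$.*

*Proof.* The parameter of the Gram kernels is now $(U,\psi)$. A call on the first qudit of $z$ gives $|\Phi\rangle\otimes\psi$, so

$$
[Uz]=[\psi]=[U\chi].\tag{S6}
$$

Let $z_s=\sqrt{1-s}\,z\oplus\sqrt s\,\chi$ and $\kappa(s)=d^{-2}\big(s+(1-s)d^{-2}\big)$. We show that one call takes $z_s$ to $z_{s+\delta}$ whenever $0\le\delta\le\min\{\kappa(s),1-s\}$.

Write $s'=s+\delta$. Contracting the last two qudits of $z$ with $\langle\Phi|$ gives $\chi/d$. Hence a fixed contraction maps $z_{s'}$ to $\sqrt{s'+(1-s')d^{-2}}\,\chi$.

Consider $z_{s'}\otimes|\Phi\rangle$, with the first half of $|\Phi\rangle$ as the port. Apply the contraction above and then the teleportation projection. This leaves $\sqrt{\kappa(s')}\,\chi$ in the port without acting on the port. Since $\delta\le\kappa(s')$, rescaling and dilating give an isometry that acts only outside the port and maps

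$$
z_{s'}\otimes|\Phi\rangle\ \mapsto\ \sqrt\delta\,\chi\oplus g,\qquad g\in\mathbb C^d\otimes\mathbb C^{d^4+d^2}.
$$

This isometry commutes with the call. Using also (S6), we obtain

$$
\begin{aligned}
[\sqrt\delta\,z\oplus g]&=[z_{s'}]-\delta[\chi]+\delta[z]=[z_s],\\
[\sqrt\delta\,Uz\oplus Ug]&=[\sqrt\delta\,U\chi\oplus Ug]=[z_{s'}\otimes(U\otimes I)|\Phi\rangle].
\end{aligned}
$$

So we may map $z_s$ to $\sqrt\delta\,z\oplus g$, call $U$, map the result to $z_{s'}\otimes(U\otimes I)|\Phi\rangle$, and discard the last two qudits. During the call the memory has dimension $d^2+(d^4+d^2)$.

Finally, $\kappa(s)\ge(s+d^{-2})/(2d^2)$. Each round before the last can therefore multiply $s+d^{-2}$ by at least $1+1/(2d^2)$. Thus $O(d^2\log d)$ rounds lead from $s=0$ to $s=1$. ∎

**Proof of Theorem 1.** Store the input while running Lemma S2. The total dimension is $6d^5$, so the memory dimension is $6d^4$. Every branch ends in $z$, up to a phase. Lemma S3 then outputs $U^{-1}\psi$ for every $\psi$, and this determines the channel. ∎

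## Supplementary Note 2: The lower bound

**Two facts about matrices.—** The first is elementary.

**(A)** If $\operatorname{rank}(M+\epsilon N)\le\operatorname{rank}M$ for all small $\epsilon$, then $N(\ker M)\subseteq\operatorname{im}M$.

To see this, let the vectors $Mu_i$ be a basis of $\operatorname{im}M$, and let $x\in\ker M$. The vectors $(M+\epsilon N)u_i$ and $Nx$ all lie in $\operatorname{im}(M+\epsilon N)$ for $\epsilon\ne0$, so they are linearly dependent. Now let $\epsilon\to0$.

The second combines the description of the null cone of matrix tuples [16] with the theorem of Derksen and Makam [14].

**(B)** Let $k\ge2$, and let $\mathcal S\subseteq M_k$ be a linear space with $\dim(\mathcal SF)\ge\dim F$ for every subspace $F\subseteq\mathbb C^k$. Then $M_r\otimes\mathcal S$ contains an invertible matrix for every $r\ge k-1$.

**Lemma S4 (Transversality).** *Let $k\ge2$ and $d>\max\{k^4,k(k+1)^2\}$. Let $V:\mathbb C^d\otimes\mathbb C^k\to\mathbb C^d\otimes\mathcal E$ be linear and injective, with $\mathcal E$ of any finite dimension. Consider pairs of subspaces $K,A\subseteq\mathbb C^d$ with $\dim K=k$ and $\dim A=d-k$. Those satisfying*

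$$
V(A\otimes\mathbb C^k)\cap(K\otimes\mathcal E)=0\tag{S7}
$$

*form a nonempty Zariski-open set.*

*Proof.* Condition (S7) says that a map has full rank, so it is open. We construct one pair that satisfies it.

*Step 1: only $k$ dimensions of $\mathcal E$ matter.* Let $Y=\operatorname{im}V$, which has dimension $dk$. Let $\mathcal O_p$ be the nonempty Zariski-open set of $p$-dimensional subspaces $K$ for which $\dim(Y+K\otimes\mathcal E)$ is maximal. Let $\mathcal E(K)$ be the smallest subspace of $\mathcal E$ with

$$
Y\cap(K\otimes\mathcal E)\subseteq\mathbb C^d\otimes\mathcal E(K).
$$

Fix $K\in\mathcal O_p$ and $N\in M_d$. Apply (A) to the map $(y,z)\mapsto y-((I+\epsilon N)\otimes I)z$ on $Y\oplus(K\otimes\mathcal E)$. It shows that $(N\otimes I)z\in Y+K\otimes\mathcal E$ for every $z\in Y\cap(K\otimes\mathcal E)$. As $N$ is arbitrary,

$$
\mathbb C^d\otimes\mathcal E(K)\subseteq Y+K\otimes\mathcal E .
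$$

Counting dimensions modulo $K\otimes\mathcal E$ gives $(d-p)\dim\mathcal E(K)\le dk$. Therefore $\dim\mathcal E(K)\le k$ whenever $p(k+1)<d$.

Take $p=k(k+1)$. For a dense set of tuples $(K_1,\dots,K_{k+1})\in\mathcal O_k^{k+1}$, the sum of the $K_i$ lies in $\mathcal O_p$, and so $\dim\sum_i\mathcal E(K_i)\le k$. On $\mathcal O_k$ the spaces $Y\cap(K\otimes\mathcal E)$ have constant dimension and vary continuously. The last inequality is therefore a closed condition, and it holds for all tuples. It follows that

$$
\mathcal E_0=\sum_{K\in\mathcal O_k}\mathcal E(K)
$$

has dimension at most $k$, since otherwise $k+1$ of its summands would already span more than $k$ dimensions.

Identify $\mathcal E_0$ with a subspace of $\mathbb C^k$. Extend the injective map $V^{-1}$ from $Y\cap(\mathbb C^d\otimes\mathcal E_0)$ to an invertible map $\Lambda$ on $\mathbb C^d\otimes\mathbb C^k$. Then

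$$
V^{-1}(K\otimes\mathcal E)\subseteq\Lambda(K\otimes\mathbb C^k)\qquad(K\in\mathcal O_k).
$$

It now suffices to find $K\in\mathcal O_k$ and $C:\mathbb C^d\to\mathbb C^k$ such that $(C\otimes I)\Lambda$ is injective on $K\otimes\mathbb C^k$. Such a $C$ is onto, and $A=\ker C$ satisfies (S7).

*Step 2: the available compressions of $\Lambda$.* Write $\Lambda=\sum_{a,b}\Lambda_{ab}\otimes|a\rangle\langle b|$, and let $\mathcal T\subseteq M_d$ be the span of its $k^2$ blocks. Choose generic vectors $v_1,\dots,v_k$, so that their span $K$ lies in $\mathcal O_k$ and the map

$$
\mu:\mathcal T^k\to\mathbb C^d,\qquad(B_j)_j\mapsto\sum_jB_jv_j
$$

has maximal rank. Put $L=\operatorname{im}\mu$, so that $\dim L\le k^3$. Let $\mathcal T_0=\{B\in\mathcal T:\operatorname{im}B\subseteq L\}$. Perturbing one $v_j$ in an arbitrary direction and applying (A) gives $\ker\mu\subseteq\mathcal T_0^k$.

Let $\mathcal S\subseteq M_k$ consist of the matrices $(\varphi(\Lambda_{ab}))_{a,b}$, where $\varphi$ ranges over the linear functionals on $\mathcal T$ that vanish on $\mathcal T_0$. For any $k^2$ such functionals $\varphi_{ij}$, the map

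$$
(B_j)_j\mapsto\Big(\sum_j\varphi_{ij}(B_j)\Big)_i
$$

vanishes on $\ker\mu$. It therefore equals $C\mu$ for some $C:\mathbb C^d\to\mathbb C^k$. The matrix of $(C\otimes I)\Lambda$ on $K\otimes\mathbb C^k$ has entries $(C\Lambda_{ab}v_j)_i=\varphi_{ij}(\Lambda_{ab})$. Thus every element of $M_k\otimes\mathcal S$ arises from some $C$.

*Step 3: one of them is invertible.* Suppose that $F'=\mathcal SF$ has smaller dimension than $F$. Take $f\in F$ and a functional $g$ that vanishes on $F'$. The matrix $\sum_{a,b}g_a\Lambda_{ab}f_b$ is annihilated by every $\varphi$ above, so it lies in $\mathcal T_0$. Hence

$$
\Lambda(\mathbb C^d\otimes F)\subseteq\mathbb C^d\otimes F'+L\otimes\mathbb C^k .
$$

Since $\Lambda$ is invertible, $d\dim F\le d(\dim F-1)+k^4$. This contradicts $d>k^4$. So the hypothesis of (B) holds, and (B) with $r=k$ supplies the required $C$. ∎

**Proof of Theorem 2.** Suppose that $k<d^{1/4}$. If $k=1$, add an unused qubit. Since $d\ge19$, the hypotheses of Lemma S4 then hold.

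Dilate the teeth to isometries $V_0,\dots,V_m$, each with its own environment. For $Z\in M_d$, define the polynomial

$$
X(Z)=V_m(Z\otimes I)V_{m-1}\cdots(Z\otimes I)V_0 .
$$

Exact inversion means that, for unitary $Z$,

$$
(Z\otimes I)X(Z)=I\otimes\eta(Z).\tag{S8}
$$

The vector $\eta$ is a polynomial, being a normalized partial trace of the left side. As $\mathrm U(d)$ is Zariski dense in $M_d$, (S8) holds for all $Z$. For singular $Z$, a left null vector of $Z$ shows that $\eta(Z)=0$. The determinant is irreducible, so it divides $\eta$. Hence $X(Z)=\operatorname{adj}Z\otimes\eta'(Z)$ for a polynomial $\eta'$, and

$$
X(Z)=0\quad\text{whenever }\operatorname{rank}Z\le d-2.\tag{S9}
$$

Apply Lemma S4 to each of $V_1,\dots,V_{m-1}$, taking $\mathcal E$ to be the memory together with the environment of that tooth. A finite intersection of nonempty Zariski-open subsets of a product of Grassmannians is nonempty. So a single pair $(K,A)$ satisfies (S7) for all these teeth, and also satisfies $\operatorname{im}V_0\not\subseteq K\otimes\mathcal E$.

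Choose $Z$ with kernel $K$ and image $A$. Some input survives the first call. After any call, the state lies in $A\otimes\mathbb C^k$ tensored with the earlier environments. By (S7), the next tooth followed by the next call is injective on that space. The last tooth is an isometry, so $X(Z)\ne0$. But $\operatorname{rank}Z=d-k\le d-2$, contradicting (S9). ∎

If finitely many classical outcomes can be stored for free, the teeth depend on the history. Choose $(K,A)$ for all of these teeth at once. The same argument gives a surviving branch, while (S9) holds on every branch.

## Supplementary Note 3: The heralded protocol

**Encodings.—** We use a homogeneous version of block encodings [17]. A matrix polynomial $A(Z)$ of degree $\ell$ is *$\alpha$-encoded with width $s$* if

$$
A(Z)=\alpha\,V_\ell(Z\otimes I_s)V_{\ell-1}\cdots(Z\otimes I_s)V_0
$$

for fixed contractions $V_t$. The following rules hold.

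- Products multiply the values of $\alpha$, and tensoring with an identity preserves $\alpha$.
- Direct sums of $1$-encoded polynomials of equal degree are $1$-encoded.
- Sums of equal degree add the values of $\alpha$ and the widths. For this, take the direct sum and weight both ends of summand $i$ by $(\alpha_i/\sum_j\alpha_j)^{1/2}$.

An encoding yields a unitary circuit. Take $\ell+2$ copies of $\mathbb C^d\otimes\mathbb C^s$, enlarging $s$ if necessary to contain the input and output spaces. Let tooth $t$ act as a unitary dilation of $V_t$ on copies $0$ and $t+1$, and as the identity elsewhere. The block from copy $0$ to copy $0$ is $A/\alpha$, and the ancilla dimension is $(\ell+2)s$.

**An approximate inverse.—** This step combines weak partial swaps [18] with random decoupling [19]. Take a flag qubit, the data qudit $D$ and one more qudit $Q$. Let $S$ swap $D$ and $Q$, and let $J=|1\rangle\langle0|-|0\rangle\langle1|$ act on the flag. For $N\ge2$, put

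$$
R=\cos\theta+\sin\theta\,J\otimes S,\qquad\tan\theta=d\tan\frac{\pi}{2N},\qquad0<\theta<\frac\pi2 .
$$

Let $G_1,\dots,G_N$ be independent and uniform among the $d^2$ generalized Pauli operators. Define

$$
C_t=|0\rangle\langle0|\otimes(G_tZ)_Q+|1\rangle\langle1|\otimes(ZG_t)_Q,\qquad
b=\langle1|RC_N\cdots RC_1|0\rangle .
$$

Each $C_t$ uses one uncontrolled call, so $b$ is $1$-encoded. Expand in generalized Pauli operators on $D$:

$$
Y=Z_Db=\sum_PP\otimes Y_P,\qquad\eta=Y_I=\operatorname{Tr}_D(Y)/d .
$$

Let $\sigma(G,U)\in[0,1]$ be one minus the least singular value of $\eta(U)$.

**Lemma S5.** *For every unitary $U$, we have $\mathbb E_G\,\sigma(G,U)\le2\sqrt{d^3/N}$.*

*Proof.* Set $Z=U$ and $\Theta=|0\rangle\langle0|\otimes U_Q+|1\rangle\langle1|\otimes U_D$. Direct multiplication gives $\Theta R=R\Theta$ and $\Theta C_t=(UG_t)_Q\Theta$. With $W_t=(UG_t\cdots UG_1)_Q$, it follows that

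$$
Y=W_N\,\langle1|(W_N^\dagger RW_N)\cdots(W_1^\dagger RW_1)|0\rangle\,U_Q .
$$

Given $G_1,\dots,G_{t-1}$, the mean of $W_t^\dagger RW_t$ is $\cos\theta+(\sin\theta/d)J$. This is $\rho$ times a rotation by $\pi/(2N)$, for some $\rho\ge\cos\theta$. Put $u=W_NU_Q$. Averaging over $G_N,G_{N-1},\dots$ in turn gives $\mathbb E[u^\dagger Y]=\rho^NI$.

Since $\tan(\pi/2N)\le2/N$,

$$
\rho^N\ge(1+4d^2/N^2)^{-N/2}\ge1-2d^2/N .
$$

As $Y$ is a contraction, $\mathbb E[(Y-u)^\dagger(Y-u)]\le(4d^2/N)I$. Moreover,

$$
\|\eta-u\|^2\le\operatorname{Tr}[(Y-u)^\dagger(Y-u)]/d ,
$$

so $\mathbb E\|\eta-u\|^2\le4d^3/N$. The claim follows because $u$ is unitary. ∎

**Removing the error.—** Fix $G$ and an integer $r>d^6$. Put $q=d^2$, $\nu=d/\sqrt r$ and $\tau=q\nu<1$.

**Lemma S6.** *There is a $1$-encoded polynomial, of degree and width $\mathrm{poly}(d,N,r)$, that equals $U^{-1}\otimes\Xi(U)$ on unitaries. The least singular value of $\Xi(U)$ is at least $1-3\tau-rq\,\sigma(G,U)$.*

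*Proof.* Define the $q\times q$ matrices

$$
H=I\otimes\eta^r,\qquad
E=-\frac1r\sum_{t=1}^r\sum_{P\ne I}P\otimes\eta^{r-t}Y_P\eta^{t-1},\qquad
b'=\frac1r\sum_{t=1}^r\eta_Q^{r-t}\,b\,\eta_Q^{t-1}.
$$

Both $H$ and $b'$ are $1$-encoded. Since $Z_D$ commutes with $\eta_Q$,

$$
Z_Db'=H-E.\tag{S10}
$$

*The matrix $E$ is $\nu$-encoded.* Applying $Y$ with $D$ in half of $|\Phi\rangle$ shows that the block column $(Y_P)_P$ is $1$-encoded. Apply this column once. Then, $r-1$ more times, apply it to the block that carries a pure power of $\eta$, and apply $\eta$ to every other block. This $1$-encodes the column of all $\eta^{r-t}Y_P\eta^{t-1}$ with $P\ne I$ and $1\le t\le r$. The sum defining $E$ is obtained by multiplying it by a block row of fewer than $rd^2$ unitaries. That row has norm at most $d\sqrt r$, and dividing by $r$ gives $\nu$.

*The scalar $e_j(E)$ is $\tau^j$-encoded.* Run recursion (1) in dimension $q$, with $E$ in place of $U$. The identities (S1) hold for arbitrary matrices. Each $T_i$ has norm at most $q$, and so does the final functional $A\mapsto\operatorname{Tr}(A)/j$. The total normalization is at most $(q\nu)^j$.

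Now let $p(\lambda)=\det(\lambda-E)=\sum_{j=0}^q(-1)^je_j(E)\lambda^{q-j}$, and define

$$
b''=\sum_{j=0}^{q-1}\ \sum_{i=0}^{q-j-1}(-1)^je_j(E)\,H^{q-j-1-i}\,b'\,E^i .
$$

The matrix $Z_D$ commutes with $H$, and $\sum_{i<a}H^{a-1-i}(H-E)E^i=H^a-E^a$. Hence (S10) and the Cayley–Hamilton theorem give

$$
Z_Db''=p(H)-p(E)=I\otimes p(\eta^r).
$$

All terms of $b''$ have degree $qr(N+1)-1$. Their normalizations sum to at most $\sum_{i,j}\tau^j\nu^i\le(1-\tau)^{-2}$. Thus $(1-\tau)^2b''$ is $1$-encoded with polynomial width, and it has the required form with $\Xi=(1-\tau)^2p(\eta^r)$.

On unitaries, $\|p(\eta^r)-\eta^{rq}\|\le\tau/(1-\tau)$, and $\eta^{rq}$ has least singular value at least $1-rq\sigma$. These two bounds give the stated estimate. ∎

**Proof of Theorem 3.** Choose $r=\mathrm{poly}(d/\varepsilon)$ with $\tau\le\varepsilon/12$. Put $\zeta=\varepsilon/(12rq)$ and $N=\lceil4d^3/\zeta^2\rceil$, so that $\mathbb E_G\,\sigma\le\zeta$.

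The function $\sigma(G,\cdot)$ is $(N+1)$-Lipschitz in operator norm. The group $\mathrm U(d)$ has a net of radius $\zeta/(N+1)$ with $\exp(O(d^2\log(N/\zeta)))$ points. Hoeffding's inequality and a union bound over this net give a fixed list $G^{(1)},\dots,G^{(M)}$, with $M=O(d^2\zeta^{-2}\log(N/\zeta))$, such that

$$
\frac1M\sum_{i=1}^M\sigma(G^{(i)},U)\le3\zeta\qquad\text{for every }U .
$$

Prepare $Q$ in $|0\rangle$ and an index register in the uniform superposition over this list. Run the unitary circuit for Lemma S6, with its teeth controlled by the index. Then measure whether the state lies in the output space inside copy $0$. If it does, the data register holds exactly $U^{-1}\psi$. By Lemma S6, this happens with probability at least

$$
1-2(3\tau+3rq\zeta)\ge1-\varepsilon .
$$

The number of calls and the ancilla dimension are both $\mathrm{poly}(d/\varepsilon)$. ∎

## Supplementary Note 4: The corollaries

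**Proof of Corollary 4.** Store the input, and apply Theorem 3 with $\varepsilon=1/2$ to half of $|\Phi\rangle$. Success gives the two-qudit state $U^{-1}$. After a failure, reset the work registers and try again, up to $T$ times. If all trials fail, prepare the state by Lemma S2. In either case, finish with Lemma S3.

Choose $T=O(d)$ so that $2^T$ exceeds the number of calls in Lemma S2. The expected number of trials is at most two, and the fallback adds at most one to the expected number of calls. All registers, including a counter for the rounds of Lemma S3, have dimension $\mathrm{poly}(d)$. ∎

**Proof of Corollary 5.** A matrix of linear forms $\sum_{i,j}Z_{ij}L_{ij}$ equals $V'(Z\otimes I)V$, where

$$
Vx=\sum_j|j\rangle|j\rangle\otimes x,\qquad V'(|i\rangle|j\rangle\otimes x)=L_{ij}x .
$$

So $F$ is $\alpha$-encoded with width $ds$ for some $\alpha$. Increase $\alpha$ until $1/\alpha=\sin(\pi/(4h+2))$ for an integer $h$. Let $B(U)$ be the unitary circuit with block $F(U)/\alpha$ from Supplementary Note 3.

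Since $F(U)$ is unitary, oblivious amplitude amplification [17, 20] implements it exactly, up to a sign. It uses $B(U)$ and $B(U)^{-1}$ a total of $2h+1$ times, together with known reflections. Replace each call to $U^{-1}$ by the comb of Theorem 1, reusing the same memory. The total dimension is $\mathrm{poly}(d,\ell,s)$.

For transposition, $F(Z)=Z^T$ is already a matrix of linear forms. For conjugation, take $F(Z)=(\operatorname{adj}Z)^T$, which equals $\det(U)\,\overline U$ on unitaries. By (1), it is a product of $d-1$ matrices of linear forms of size at most $d^3$.

Finally, a conjugating comb satisfies (S8) with $Z^T$ in place of the leading $Z$. Hence (S9) and the rest of the proof of Theorem 2 apply unchanged. ∎
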